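# Bayesian synthetic likelihood from a cold start: trapping and logarithmic mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian synthetic likelihood is usually computed by a pseudo-marginal random walk that simulates $m$ data sets per iteration. Existing theory shows that the target is insensitive to $m$, and that sampling is efficient given a proposal close to the posterior. This article studies how long the algorithm takes to find the posterior. We consider identified models with a compact parameter space, fixed dimensions and summaries converging at rate $\sqrt n$, and obtain three results. First, suppose the summaries have a density of saddlepoint form, the steps have the usual size $n^{-1/2}$, and $m=o(n)$. A chain started at a generic interior point then stays near that point for $\exp\{c\min(\sqrt n,n/m)\}$ iterations, with a full, diagonal or shrinkage covariance estimate. Second, suppose the summaries are Gaussian, the full sample covariance is used, $m\to\infty$, and the population discrepancy increases along rays from the true value. The logarithm of the mixing time then has exact order $\min(\sqrt n,n/m)+\log n$, so mixing is polynomial if and only if $m\gtrsim n/\log n$. Third, Cauchy steps scaled by the current Mahalanobis distance leave the target unchanged and mix in $O(\log n)$ iterations from every starting value. This needs only finitely many moments of the estimated mean, covariance and inverse covariance, and allows $m$ to be fixed. With two or more parameters, no sampler moving along independent Gaussian directions has a better order.

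## 1 Introduction

Synthetic likelihood (Wood, 2010) replaces an intractable likelihood by a normal density for a vector of summaries, with moments estimated from $m$ simulated data sets. Its Bayesian version (BSL; Price et al., 2018) inserts this estimate into a Metropolis–Hastings algorithm. The case for preferring BSL to approximate Bayesian computation (ABC) is mainly computational. Frazier et al. (2019) support it with two theorems. The BSL posterior is asymptotically normal however slowly $m$ grows with the sample size $n$, and a rejection sampler has a non-vanishing acceptance rate. They conclude that $m$ should be chosen on computational grounds, and leave the theory of that choice open.

Their efficiency theorem assumes a proposal that already has the location and scale of the posterior. Finding such a proposal is a large part of the computation. An et al. (2019) report slow convergence when BSL is started in the tails, and Pacchiardi et al. (2021) exhibit BSL chains that stop moving after a short transient. We therefore study the Markov chain from a fixed starting value, and make three contributions. They are described here for the rate $\sqrt n$, and all assume fixed dimensions and an identified model with a compact parameter space.

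The first is a lower bound. If the summaries have a density of saddlepoint form and $m=o(n)$, the standard chain is trapped near a generic starting value for $\exp\{c\min(\sqrt n,n/m)\}$ iterations. Every choice $m\asymp n^\gamma$ with $0<\gamma<1$ is statistically adequate, yet gives a superpolynomial running time. The proof rests on the invariance of BSL to the units of the summaries, so it also covers diagonal and shrinkage covariance estimates.

The second shows that this exponent has the right order. For Gaussian summaries, the sample covariance, $m\to\infty$ and a radially increasing discrepancy, we prove a matching upper bound. The threshold for polynomial mixing is $m\asymp n/\log n$.

The third removes the difficulty. A change of proposal, using a quantity that BSL already computes, gives mixing in $O(\log n)$ iterations under moment conditions. It needs no pilot estimate of the parameter and no unimodality. Under mild further conditions, any simulation budget growing faster than $\log n$ produces an asymptotically exact draw from the limiting normal posterior.

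Earlier tuning theory for pseudo-marginal methods concerns stationary chains (Doucet et al., 2015; Sherlock et al., 2015; Schmon et al., 2021). Andrieu and Roberts (2009) and Andrieu and Vihola (2015) relate convergence for a fixed target to the tails of the likelihood estimator. Belloni and Chernozhukov (2009) give polynomial large-sample bounds for Metropolis algorithms, with an exactly evaluated criterion and a start near the posterior. Park (2023) argues that with very noisy likelihoods the error of a pseudo-marginal chain decreases only logarithmically in the run length. Picchini et al. (2023) design guided proposals to help BSL leave the tails. We know of no earlier large-sample mixing time bounds for BSL from a fixed start.

Two ideas used here come from randomized optimization. Keeping a favourable noisy value is known to stall an evolution strategy (Arnold and Beyer, 2002), and steps proportional to the distance from the optimum are standard in that literature (see Jebalia and Auger, 2008). Our logarithmic lower bound follows the idea of Jägersküpper (2007).

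## 2 Bayesian synthetic likelihood

Let $\theta\in\Theta\subset\mathbb R^p$ have prior density $\pi$, and let $S_n\in\mathbb R^d$ be the observed summary. Summaries $S_n(z)$ simulated at $\theta$ concentrate around $b(\theta)$ at a rate $v_n\to\infty$, typically $\sqrt n$. It is convenient to standardize:
$$X=v_n\{S_n(z)-b(\theta)\},\qquad \mu(\theta)=v_n\{b(\theta)-S_n\}.$$
Let $\mathbf X=(X_1,\dots,X_m)$ contain $m=m(n)\ge2$ independent copies of $X$. Write $P_\theta$ for its law, $\bar X$ for the sample mean and $\widehat\Sigma$ for the sample covariance. Let $\Delta=\Delta(\mathbf X)$ be the covariance estimate in use, on the same scale. The main examples are
$$\Delta=\gamma\widehat\Sigma+(1-\gamma)\operatorname{diag}\widehat\Sigma,\qquad 0\le\gamma\le1,\tag{1}$$
which give the full, diagonal and shrinkage (Warton, 2008) estimates. Up to an additive constant, the estimated log posterior is
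$$\ell(\theta,\mathbf X)=\log\pi(\theta)-\tfrac12\log|\Delta|-\tfrac12D^2,\qquad D^2=\{\mu(\theta)+\bar X\}^\top\Delta^{-1}\{\mu(\theta)+\bar X\}.$$
Here $D$ is the estimated Mahalanobis distance between the observed and simulated summaries.

The algorithms below act on states $x=(\theta,\mathbf X)$ and have invariant law $\bar\Pi(dx)\propto e^{\ell(x)}\,d\theta\,P_\theta(d\mathbf X)$. The $\theta$-marginal of $\bar\Pi$ is the BSL posterior $\widehat\pi(\theta|S_n)$. Fix a positive-definite $p\times p$ matrix $\Gamma$.

**Algorithm 1 (standard BSL).**

1. Propose $\theta'=\theta+\sigma_n\xi$ with $\xi\sim N(0,\Gamma)$. Reject if $\theta'\notin\Theta$.
2. Draw $\mathbf X'\sim P_{\theta'}$, and accept $x'=(\theta',\mathbf X')$ with probability $\min\{1,e^{\ell(x')-\ell(x)}\}$.

The usual tuning matches the proposal to the posterior covariance, which means $\sigma_n=1/v_n$.

The chain $x_t=(\theta^t,\mathbf X^t)$ starts at a fixed $\theta_*$, with $\mathbf X^0\sim P_{\theta_*}$. For $0<\epsilon<1$ its mixing time is
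$$T_n(\epsilon)=\min\{t:\|\mathrm{Law}(x_t)-\bar\Pi\|_{TV}\le\epsilon\}.$$
All lower bounds below also hold for the law of $\theta^t$ alone.

## 3 Asymptotic behavior of the standard algorithm

Probabilities refer to the randomness of the algorithm, given the data. Statements are for all sufficiently large $n$. The positive constants $c,C$ do not depend on $n$ or $m$ and may change between uses. We write $a_n\lesssim b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ if this holds in both directions. Proofs are in the Appendix.

### 3.1 Trapping

**Assumption 1.** $\Theta$ is compact and convex, $b$ and $\pi$ are continuously differentiable, and $\pi>0$. There is $\theta_0\in\mathrm{Int}(\Theta)$ such that $b(\theta)\ne b(\theta_0)$ for $\theta\neq\theta_0$, the Jacobian $\nabla b(\theta_0)$ has rank $p$, and $v_n\|S_n-b(\theta_0)\|\le M_0$ for a constant $M_0$.

**Assumption 2.** With $\Lambda=1+\|\bar X\|+\|\Delta\|^{1/2}+\|\Delta^{-1}\|^{1/2}$ and $k=3p+2d+1$, we have $\sup_\theta\mathbb E_\theta\Lambda^k\le C$.

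**Assumption 3.** $\Delta$ depends only on the deviations $X_i-\bar X$, is positive-definite for almost every $\mathbf X$, and has the same diagonal as $\widehat\Sigma$. For every positive diagonal matrix $A$, $\Delta(AX_1,\dots,AX_m)=A\Delta(\mathbf X)A$.

**Assumption 4.** $X$ has a density $f_n(\cdot|\theta)$, and $P_\theta(\|X\|^2>v_n)\le Ce^{-cv_n}$. There are probability densities $e^{-U_n(\cdot,\theta)}$, with $U_n$ continuously differentiable, such that for all $y$ and $\theta$
$$U_n(y,\theta)\ge c\|y\|^2-C,\qquad\|\nabla_yU_n\|\le C(1+\|y\|),\qquad\|\nabla_\theta U_n\|\le C(1+\|y\|^2),$$
and $|\log f_n(y|\theta)+U_n(y,\theta)|\le C/v_n^2$ whenever $\|y\|^2\le v_n$.

If the observed summary obeys a central limit theorem centred at $b(\theta_0)$, the last part of Assumption 1 has probability arbitrarily close to one for large $M_0$. The data need not come from the model.

Assumption 2 holds for the estimates (1) if $X$ has uniformly bounded density and $k$th moment, and $m$ exceeds a constant depending only on $p$ and $d$ (Lemma 5). Assumption 3 says that the method does not depend on the units of the summaries. It holds for (1) when $m>d$.

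Assumption 4 holds for Gaussian summaries with a smooth positive-definite covariance. It also holds for averages whose density satisfies the saddlepoint formula uniformly (Lemma 5).

Define
$$K_n=\min\left\{\frac1{\sigma_n},\frac1{m\sigma_n^2}\right\}.$$

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold, with $\sigma_n\ge1/v_n$ and $K_n\to\infty$. Let $\theta_*\in\mathrm{Int}(\Theta)$ satisfy $b_j(\theta_*)\ne b_j(\theta_0)$ for all $j$; if $\Delta=\widehat\Sigma$, it is enough that $\theta_*\ne\theta_0$. For every $r>0$ there is $c>0$ such that Algorithm 1 satisfies*
$$\Pr\big(\|\theta^t-\theta_*\|\le r\ \text{ for all }t\le e^{cK_n}\big)\to1.$$
*If Assumption 2 also holds, then $\log T_n(\epsilon)\gtrsim K_n$ for every $\epsilon\in(0,1)$.*

**Remark 1.** The mechanism can be described informally. Away from $\theta_0$, a change in $\theta$ can be absorbed into a change of units for the summaries. The law of $\ell$ then varies with $\theta$ only as fast as that of $m$ observations from a regular model, however large $n$ is. The chain therefore behaves like a sequence of record values, and each acceptance roughly halves the probability of the next. It freezes before it has travelled any appreciable distance.

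### 3.2 The number of simulations needed for polynomial mixing

The next assumption describes a favourable case. The normal model for the summaries is exact, and the discrepancy has no secondary minima.

**Assumption 5.** $X\sim N\{0,V(\theta)\}$, with $V$ continuously differentiable and positive-definite on $\Theta$, and $\Delta=\widehat\Sigma$. The function $Q(\theta)=\{b(\theta)-b(\theta_0)\}^\top V(\theta)^{-1}\{b(\theta)-b(\theta_0)\}$ satisfies $(\theta-\theta_0)^\top\nabla Q(\theta)>0$ for $\theta\ne\theta_0$.

**Theorem 2.** *Let Assumptions 1 and 5 hold, with $\sigma_n=1/v_n$ and $m\to\infty$. For every $\theta_*\in\mathrm{Int}(\Theta)\setminus\{\theta_0\}$ and $\epsilon\in(0,1)$, Algorithm 1 satisfies*
$$\log T_n(\epsilon)\asymp\min\left(v_n,\frac{v_n^2}m\right)+\log v_n.$$
*In particular, $T_n(\epsilon)$ is bounded by a power of $v_n$ if and only if $m\gtrsim v_n^2/\log v_n$.*

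**Remark 2.** It is common to choose $m$ from the variance of $\ell$ near the posterior mode, which does not grow with $n$. Theorem 2 shows that this rule does not control convergence. With $v_n=\sqrt n$, increasing $m$ does not even change the order of the exponent until $m$ exceeds $\sqrt n$.

**Remark 3.** Under Assumptions 1 and 5, rejection ABC from the prior with tolerance $1/(v_n\log v_n)$ accepts with probability at least $cv_n^{-p}(\log v_n)^{-d}$. To see this, consider only proposals within $1/v_n$ of $\theta_0$. Its cost per draw is therefore polynomial. From a cold start with $m\to\infty$ and $m=o(v_n^2/\log v_n)$, standard BSL is slower than this simplest form of ABC, which reverses the ranking obtained with a good proposal.

## 4 An adjustment to the proposal

The distance $D$ estimates, up to a constant factor, how many posterior standard deviations separate the chain from the posterior. We use it as the step size. Let $q$ be the multivariate Cauchy density with scale matrix $\Gamma$, and put $q_s(w)=s^{-p}q(w/s)$.

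**Algorithm 2 (distance-scaled BSL).**

1. Set $s=1+D(x)$. Propose $\theta'=\theta+w/v_n$ with $w\sim q_s$. Reject if $\theta'\notin\Theta$.
2. Draw $\mathbf X'\sim P_{\theta'}$ and set $s'=1+D(x')$. Accept with probability
$$\min\left\{1,\ e^{\ell(x')-\ell(x)}\,\frac{q_{s'}(w)}{q_s(w)}\right\}.$$

The probability flow from $x$ to $x'$ is proportional to $\min\{e^{\ell(x)}q_s(w),e^{\ell(x')}q_{s'}(w)\}$, which is symmetric in the two states. Algorithm 2 thus has the same target as Algorithm 1, and the same simulation cost per iteration.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that Algorithm 2 satisfies*
$$\sup_{\theta_*\in\Theta}T_n(\epsilon)\le C_\epsilon\log v_n.$$

Here $m$ may be fixed, the summaries need not be Gaussian, and $\Delta$ may be misspecified. The next result shows that no fixed step size comes close, and that the order $\log v_n$ is optimal in a wide class.

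**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\theta_*\ne\theta_0$ and $\epsilon\in(0,1)$.*

*(i) For any $\sigma_n>0$, Algorithm 1 has $T_n(\epsilon)\gtrsim\max\{\sigma_n^{-1},(\sigma_nv_n)^p\}\ge v_n^{p/(p+1)}$.*

*(ii) Let $p\ge2$. Consider any process $\theta^{t+1}=\theta^t+\lambda_t\xi_t$ started at $\theta_*$, where $\xi_t\sim N(0,\Gamma)$ is independent of the past and $\lambda_t$ is an arbitrary random scalar. There is $c>0$ such that, for $t\le c\log v_n$, the law of $\theta^t$ is at total variation distance greater than $\epsilon$ from $\widehat\pi(\cdot|S_n)$.*

Part (ii) includes Algorithm 2 and every rule for adapting a scalar step size, since a rejection corresponds to $\lambda_t=0$.

Computational and statistical convergence can now be combined.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that, whenever $\theta_n\to\theta_0$, we have $\bar X\to0$ and $\Delta\to\Delta_0$ in $P_{\theta_n}$-probability, with $\Delta_0$ positive-definite. Put*
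$$W_0=\nabla b(\theta_0)^\top\Delta_0^{-1}\nabla b(\theta_0),\qquad\widehat\theta_n=\theta_0+W_0^{-1}\nabla b(\theta_0)^\top\Delta_0^{-1}\{S_n-b(\theta_0)\}.$$
*If $t_n/\log v_n\to\infty$, then Algorithm 2 satisfies*
$$\sup_{\theta_*\in\Theta}\big\|\mathrm{Law}(\theta^{t_n})-N(\widehat\theta_n,W_0^{-1}/v_n^2)\big\|_{TV}\to0.$$

**Remark 4.** Suppose $X$ has mean zero, uniformly bounded density and $k$th moment, and covariance converging uniformly to a continuous positive-definite $V(\theta)$. Then Corollary 1 applies to (1) whenever $m\to\infty$, however slowly. Any total number of simulations growing faster than $\log v_n$ is therefore enough.

The normal limit is the one in Frazier et al. (2019), obtained here on a compact $\Theta$ without sub-Gaussian summaries. If $\Delta=\widehat\Sigma$ and $v_n\{S_n-b(\theta_0)\}\Rightarrow N\{0,V(\theta_0)\}$, its credible ellipsoids have the correct asymptotic coverage.

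## 5 Examples

**Normal mean.** Let the data be independent $N(\theta,1)$, summarized by their mean, with a uniform prior on a compact interval. Assumptions 1 and 5 hold with $v_n=\sqrt n$. From any interior $\theta_*\ne\theta_0$, Theorems 2 and 3 give the following orders.

| Simulations per iteration | $\log T_n$, Algorithm 1 | $T_n$, Algorithm 2 |
|---|---|---|
| $m\to\infty$, $m\lesssim\sqrt n$ | $\asymp\sqrt n$ | $O(\log n)$ |
| $m\asymp n^\gamma$, $1/2<\gamma<1$ | $\asymp n^{1-\gamma}$ | $O(\log n)$ |
| $m\gtrsim n/\log n$ | $\asymp\log n$ | $O(\log n)$ |

**Exponential mean.** Let the data be exponential with mean $\theta$ in a compact subinterval of $(0,\infty)$, again summarized by their mean. The summary has a gamma density, for which the saddlepoint formula is exact up to Stirling's factor $1+O(1/n)$. Assumptions 1–4 hold once $m$ exceeds a constant, although the summary is not sub-Gaussian. For such a fixed $m$, Algorithm 1 with the usual tuning needs at least $e^{c\sqrt n}$ iterations, while Algorithm 2 needs $O(\log n)$.

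## 6 Discussion

The number of simulations has little effect on the BSL target, but it decides whether the standard algorithm reaches that target in polynomial time. Scaling the proposal by the estimated Mahalanobis distance removes this dependence, and replaces the assumption of a good proposal by a logarithmic number of iterations.

The results have several limits. The dimensions are fixed, and the constant in Theorem 3 may grow exponentially or faster with them. The upper bound in Theorem 2 is proved only for Gaussian summaries, and we determine the order of the exponent but not its constant. Theorem 1 does not cover discrete summaries, or correlated and block pseudo-marginal samplers. All results assume that $b(\theta)$ can match the limit of the observed summary.

## Appendix A. Proofs and Lemmas

We use the local parameter $u=v_n(\theta-\theta_0)$. Its range $\mathcal U$ is convex and lies between balls of radii $cv_n$ and $Cv_n$ about the origin. Put
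$$\nu(dx)=du\,P_\theta(d\mathbf X),\qquad \mathcal B_M=\{x:\|u\|\le M,\ \Lambda\le M\}.$$
Under Assumption 2, fix $M_1$ with $P_\theta(\Lambda\le M_1)\ge1/2$ for all $\theta$. Primes denote quantities at the proposed state.

### A.1 Proofs of the main results

**Proof of Theorem 1.** If $\Delta=\widehat\Sigma$, a fixed rotation of the summaries changes neither the algorithm nor the assumptions. We may therefore assume in all cases that $b_j(\theta_*)\neq b_j(\theta_0)$ for every $j$. Decrease $r$ so that the closed ball $\mathcal N$ of radius $r$ about $\theta_*$ lies in $\Theta$, and $|\mu_j(\theta)|\ge cv_n$ on $\mathcal N$ for every $j$.

A proposal is accepted exactly when $\ell'>\ell-\zeta$, for an independent standard exponential variable $\zeta$. Choose $\eta>0$ with
$$\mathbb E\exp\{3\eta(1+\|\xi\|+\zeta)\}\le1.1.$$
Put $h=\delta K_n$ and $F(\theta,l)=P_\theta\{\ell(\theta,\mathbf X)>l\}+e^{-h}$. By Lemma 3 we can fix $0<\delta<\eta r/2$ so that
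$$F(\theta',l')\le F(\theta,l)\exp\{\eta(1+\|\theta-\theta'\|/\sigma_n+|l-l'|)\}\tag{2}$$
for all $\theta,\theta'\in\mathcal N$ and all real $l,l'$.

Modify the chain to reject whenever $\sigma_n\|\xi\|>r/2$. This affects the first $e^{h/4}$ iterations with probability at most $C\exp(\delta/\sigma_n-c/\sigma_n^2)$, which tends to zero because $\sigma_n\le 1/K_n$.

Write $F(x)=F\{\theta,\ell(x)\}$. Let $\tau$ be the first time that $\|\theta^t-\theta_*\|>r/2$ or $F(x_t)<e^{-h/2}$. Consider a state before $\tau$, with log posterior $\ell$ and $F=F(x)$.

Condition on $(\xi,\zeta)$, and let $P=P_{\theta'}(\ell'>\ell-\zeta)$. If $\ell''$ is an independent copy of $\ell'$, symmetry gives $\Pr(\ell''>\ell'>\ell-\zeta)\le P^2/2$. Hence
$$\mathbb E\{F(x');\ \text{accept}\mid\xi,\zeta\}\le\tfrac12P^2+e^{-h}P\le\tfrac12F(\theta',\ell-\zeta)^2.$$
By (2) and the choice of $\eta$,
$$\mathbb E\{F(x')e^{\eta\|\xi\|};\ \text{accept}\}\le0.55F^2.$$
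In the other direction, (2), Jensen's inequality and $F\ge e^{-h/2}$ give
$$\Pr(\text{accept})\ge F\,\mathbb E\{e^{-\eta(1+\|\xi\|)};\ \sigma_n\|\xi\|\le r/2\}-e^{-h}\ge0.8F.$$
It follows that
$$F(x_t)\exp\Big(\eta\sum_{i<t}\|\theta^{i+1}-\theta^i\|/\sigma_n\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. It starts at a value at most 2. If $\|\theta^\tau-\theta_*\|>r/2$, its value at $\tau$ is at least $\exp\{-h+\eta r/(2\sigma_n)\}$. By the maximal inequality, this event has probability at most $2\exp\{(\delta-\eta r/2)/\sigma_n\}\to0$.

Outside this event, either $\tau=\infty$, or at time $\tau$ the chain is within $r/2$ of $\theta_*$ and $F(x_\tau)<e^{-h/2}$. In the latter case (2) bounds the acceptance probability by $1.1e^{-h/2}$. With probability tending to one, the chain then makes no move in the next $e^{h/4}$ iterations. This proves the first claim with $c=\delta/4$.

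For the second claim take $r<\|\theta_*-\theta_0\|$. By Lemma 1, $\bar\Pi(\|\theta-\theta_*\|\le r)\to0$. ∎

**Proof of Theorem 2.** Assumptions 3 and 4 hold, and so does Assumption 2, by Lemma 5. The lower bound follows from Theorem 1 along those $n$ with $K_n\ge\log v_n$, and from Theorem 4(i) along the rest.

For the upper bound put $K=\min(v_n,v_n^2/m)+\log v_n$. In this proof $q$ is the $N(0,\Gamma)$ density. Write
$$\ell=\log\pi(\theta)-\tfrac12\log|V(\theta)|+L,$$
so that $|\ell-L|\le C$. The law of $L$ under $P_\theta$ depends on $\theta$ only through $R(u)=\|V(\theta)^{-1/2}\mu(\theta)\|\le Cv_n$. Define
$$H(R,l)=-\log\mathbb E_R\min(1,e^{L-l}),\qquad H(x)=H\{R(u),L(x)\}.$$
Thus $H(x)$ measures how hard the current estimate is to displace. Its properties are collected in Lemma 4.

*Step 1: descent directions.* Let $w(\theta)=V(\theta)^{-1/2}\{b(\theta)-b(\theta_0)\}$. The derivative of $\|w\|=Q^{1/2}$ in the unit direction pointing away from $\theta_0$ is at least $c$ on $\Theta\setminus\{\theta_0\}$. Near $\theta_0$ this follows from the rank condition, and elsewhere from Assumption 5 and compactness.

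Now $R(u)=\|v_nw(\theta)-V(\theta)^{-1/2}z_n\|$, where $z_n=v_n\{S_n-b(\theta_0)\}$ is bounded. So $R$ is $C$-Lipschitz in $u$, and its radial derivative differs from that of $\|w\|$ by $O(1/\|u\|)$.

Hence there are constants $M_2\ge M_1$, $\rho\in(0,1/2]$ and $c_0>0$ with the following property. If $\|u\|>M_2$, then $R(u)\ge1$, and on the ball $\mathcal G(u)$ of radius $\rho$ about $u-u/\|u\|$ we have $R\le R(u)-c_0$. For small $\rho$ this ball lies in $\mathcal U$, because $\mathcal U$ contains the convex hull of $u$ and a ball of radius $cv_n\ge c'\|u\|$ about the origin. Put $\mathcal B=\mathcal B_{M_2}$.

*Step 2: acceptance probabilities.* Let $\alpha(x)$ be the probability of accepting a move from $x$. For a constant $a\ge4$ put
$$\Omega=\{x:H(x)\le aK,\ L(x)\le K\}.$$
We show that, if $a$ is large enough,
$$\alpha(x)\ge ce^{-aK}\ \text{ on }\Omega,\qquad \alpha(x)\ge16e^{-H(x)}\ \text{ if }x\notin\Omega\text{ and }L(x)\le K.\tag{3}$$

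If $\|u\|\le M_2$ and $L\le K$, then $x\in\Omega$ by Lemma 4(ii), and proposals into $\mathcal B$ give $\alpha(x)\ge ce^{-K}$. If $\|u\|>M_2$, proposals into $\mathcal G(u)$ and Lemma 4(i) give
$$\alpha(x)\ge c\exp\{-H(R-c_0,L)\}\ge ce^{-H(x)}.\tag{4}$$
This proves the first part of (3).

Now suppose $L\le K$ and $H=H(x)>aK$, so that $\|u\|>M_2$. Let $R_L=\{2\max(-L,0)\}^{1/2}$. Lemma 4(ii) gives $H(R',L)\le C+K\le H/2$ for all $R'\le R_L$. Thus $g=R-R_L>0$, and by convexity and monotonicity
$$H-H(R-c_0,L)\ge\tfrac12H\min(1,c_0/g).\tag{5}$$
By Lemma 4(iii), either $gR\le CH$ or $mg^2\le CR^2H$. In the first case $g\le R$ gives $H/g\ge c\sqrt H$. In the second, again using $g\le R\le Cv_n$,
$$H/g\ge c\max\{\sqrt{mH},H\}/v_n.$$
Since $H>aK$, both bounds are at least $c\sqrt a$, with $c$ independent of $a$. So the right side of (5) is at least $c\sqrt a$. For large $a$, (4) now gives the second part of (3). Fix such an $a$.

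*Step 3: the chain returns to $\Omega$.* Since $e^{-H(R,l)}\ge \Pr_R(L\ge l)$, a freshly simulated state has $\Pr(H>y)\le e^{-y}$. The next accepted state $x^+$ after $x$ therefore satisfies $\Pr\{H(x^+)>y\}\le e^{-y}/\alpha(x)$, and so
$$\mathbb Ee^{H(x^+)/2}\le2\alpha(x)^{-1/2}.$$
By (3), this is at most $Ce^{aK/2}$ on $\Omega$. It is at most $\frac12e^{H(x)/2}$ when $x\notin\Omega$ and $L\le K$. In the latter case, the square root of the holding time at $x$ has mean at most $\alpha(x)^{-1/2}\le e^{H(x)/2}$.

Following an accepted move from a state of $\Omega$, let $\tau$ be the time until the chain is next in $\Omega\cup\{L>K\}$. Subadditivity of the square root and summation of a geometric series give
$$\mathbb E\sqrt\tau\le Ce^{aK/2}.\tag{6}$$

*Step 4: a functional inequality.* The Dirichlet form of the chain on $L^2(e^\ell\nu)$ is
$$\mathcal E(f)=\tfrac12\iint\{f(x)-f(x')\}^2q(u'-u)\min(e^\ell,e^{\ell'})\,\nu(dx)\nu(dx').$$
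We claim that every $f$ vanishing on $\mathcal B$ satisfies
$$\int_\Omega f^2e^\ell d\nu\le\Upsilon\,\mathcal E(f),\qquad\Upsilon=Cv_n^{p+2}e^{3aK}.\tag{7}$$

The proof uses random paths, in the spirit of Diaconis and Stroock (1991). Start at $y_0\in\Omega$. While $\|u_j\|>M_2$, draw $u_{j+1}$ uniformly from $\mathcal G(u_j)$. Complete the state $y_{j+1}$ by simulating conditionally on $L\ge L(y_0)-aK-1$.

The conditioning event has probability at least $e^{-aK}/2$. Indeed, $R$ decreases along the path, so Lemma 4(i) gives
$$e^{-aK}\le e^{-H\{R(u_{j+1}),L(y_0)\}}\le\Pr\{L\ge L(y_0)-aK-1\}+e^{-aK-1}.$$
Once $\|u_j\|\le M_2$, end the path with one draw from $\nu(\cdot\mid\mathcal B)$.

The path has at most $Cv_n$ steps, since each step before the last reduces $\|u\|$ by at least $1/2$. Every point satisfies $\ell(y_j)\ge\ell(y_0)-aK-C$. For the last point this holds because $L(y_0)\le K$ and $\ell$ is bounded on $\mathcal B$. By the Cauchy–Schwarz inequality,
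$$f(y_0)^2e^{\ell(y_0)}\le Cv_ne^{aK}\sum_j\{f(y_j)-f(y_{j+1})\}^2\min\{e^{\ell(y_j)},e^{\ell(y_{j+1})}\}.$$

Average over paths, and integrate $y_0$ over $\Omega$ with respect to $\nu$, whose total mass is at most $Cv_n^p$. Given the past, each step has $\nu$-density at most $Ce^{aK}q(u_{j+1}-u_j)$, and $q$ is bounded. So each pair $(y_j,y_{j+1})$ has density at most $Cv_n^pe^{2aK}q(u_{j+1}-u_j)$ with respect to $\nu\otimes\nu$. Summing over $j$ proves (7).

*Step 5: hitting $\mathcal B$.* With probability tending to one, $x_0\in\Omega$, $\ell(x_0)\ge-v_n^3$, and the first move occurs within $v_ne^{aK}$ iterations. Condition on such an $x_0$, and restart the clock at the first move. By (3), the new initial state has a density $\varrho\le Ce^{aK-\ell(x_0)}\le e^{2v_n^3}$ with respect to $e^\ell\nu$.

Let $P_0$ be the transition operator killed on $\mathcal B$, and put $\psi=(1-1_\Omega/\Upsilon)^{-1/2}$. For $f$ vanishing on $\mathcal B$, (7) gives
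$$\langle\psi f,P_0\psi f\rangle=\|\psi f\|^2-\mathcal E(\psi f)\le\|f\|^2.$$
The operator $\psi P_0\psi$ is self-adjoint and preserves positivity, so its norm is at most one. By Lemma 1, $e^\ell\nu$ has bounded mass. Hence, for every integer $T$,
$$\mathbb E\Big\{\prod_{t=0}^T\psi(x_t)^2;\ x_0,\dots,x_T\notin\mathcal B\Big\}=\langle\varrho\psi,(\psi P_0\psi)^T\psi\rangle\le Ce^{2v_n^3}.$$
On $\Omega$ we have $\psi^2\ge e^{1/\Upsilon}$. Put $N=\lceil3v_n^3\Upsilon\rceil$. The probability of spending $N$ iterations in $\Omega$ by time $T$, without entering $\mathcal B$, is then at most $Ce^{-v_n^3}$.

Take $T=\lceil v_nN^2e^{aK}\rceil\le e^{CK}$. By Lemma 4(iv), with probability tending to one no proposal up to this time has $L>K$. By (6) and subadditivity, the time needed either to spend $N$ iterations in $\Omega$ or to reach $\{L>K\}$ has a square root with mean at most $CNe^{aK/2}$. It therefore exceeds $T$ with probability at most $Cv_n^{-1/2}$. So the chain enters $\mathcal B$ within $e^{CK}$ iterations with probability tending to one.

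*Step 6: mixing from $\mathcal B$.* For $x\in\mathcal B$ we have $\alpha(x)\ge c$, and the next accepted state has law at most $C\bar\Pi$. Later transitions preserve this bound. By Lemma 1, $\Pr_x(x_t\notin\mathcal B_M)\le C/M$ for all $t$ and all $M\ge M_2$.

Lemma 2 now gives a $t_0$, independent of $n$, after which the chain started anywhere in $\mathcal B$ is within $\epsilon/2$ of $\bar\Pi$. By the strong Markov property, $T_n(\epsilon)\le e^{CK}+t_0$. ∎

**Proof of Theorem 3.** We have $q_s(w)\asymp s(s+\|w\|)^{-p-1}$. So $q_{s'}/q_s\ge cs'/s$ when $s'\le s$, and $q_{s'}/q_s\le Cs'/s$ when $s'\ge s$. The ratio is bounded below when $s$ and $s'$ are bounded. Put $\kappa=k-d=3p+d+1$.

*Step 1: good moves.* Call a proposal good if $\Lambda'\le M_1$ and $\|u'\|\le\eta\min(s,v_n)$. By Lemma 1 we can fix $\eta>0$ so small that this ball lies in $\mathcal U$ and good proposals have $s'\le C_1+s/4$, for a constant $C_1$.

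Since $s\le C\Lambda^2v_n$, the ball has radius at least $cs/\Lambda^2$. On it $\|u'-u\|\le C\Lambda s$, so $q_s(u'-u)\ge cs^{-p}\Lambda^{-p-1}$. A proposal is thus good with probability at least $c\Lambda^{-3p-1}$.

If $s\ge4C_1$, a good proposal has $s'\le s/2$ and $D'\le D/2$. Its acceptance ratio is at least $c\Lambda^{-d}e^{3D^2/8}/s\ge c\Lambda^{-d}$. If $s<4C_1$, then $s'$ is bounded and the ratio is again at least $c\Lambda^{-d}$. So, from every state,
$$\Pr(\text{a good proposal is made and accepted})\ge c\Lambda^{-\kappa}.\tag{8}$$

*Step 2: extreme simulations occupy little time.* By (8), a state is held for a mean time of at most $C\Lambda^\kappa$. Each of $x_0,\dots,x_{T-1}$ is the initial state or one of the first $T-1$ proposals, all of which are freshly simulated. Hence
$$\sum_{t<T}\mathbb E\Lambda(x_t)^d\le CT\sup_\theta\mathbb E_\theta\Lambda^{d+\kappa}\le CT.\tag{9}$$

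*Step 3: drift.* For $M\ge\max(3,2C_1)$ let $G(x)=\max\{\log(s/M),0\}$. If $s\ge2M$, an accepted good proposal lowers $G$ by at least $\log2$.

A move raises $G$ only if $s'>\bar s=\max(s,M)$, and then by $y=\log(s'/\bar s)$. By Lemma 1 its acceptance ratio is at most
$$C\Lambda^d\Lambda'^d\,\phi(s')/\phi(s),\qquad \phi(s)=se^{-(s-1)^2/2}.$$
The function $\phi$ is unimodal with $\phi(1)>\phi(3)$, so $\phi(s)\ge\phi(\bar s)$. On $[M,\infty)$ we have $d\log\phi/d\log s=1-s(s-1)\le-M^2/2$. Therefore $y\,\phi(s')/\phi(s)\le ye^{-M^2y/2}\le M^{-2}$. Averaging over the proposal,
$$\mathbb E\{G(x_{t+1})-G(x_t)\mid x_t=x\}\le-c\Lambda^{-\kappa}1\{s\ge2M\}+C\Lambda^d/M^2,$$
with constants independent of $M$.

*Step 4: conclusion.* Lemma 1 gives $\mathbb EG(x_0)\le C\log v_n$, uniformly in $\theta_*$. Sum the drift inequality over $t<T$, and use $G\ge0$ and (9). For every $N\ge1$ this gives
$$\frac1T\sum_{t<T}\Pr\{\Lambda(x_t)>N\text{ or }s(x_t)\ge2M\}\le\frac C{N^d}+CN^\kappa\left(\frac{\log v_n}T+\frac1{M^2}\right).$$
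Choose $N$, then $M$, then $T\asymp\log v_n$, so that the right side is at most $\epsilon/6$. By Lemma 1, states with $\Lambda\le N$ and $s<2M$ lie in $\mathcal B_{M'}$ for every $M'\ge CNM$. Lemma 2, with a large fixed $M'$, completes the proof. ∎

**Proof of Theorem 4.** By Lemma 1, fix $M$ with $\bar\Pi(\|u\|\le M)>(1+\epsilon)/2$. If the law of $\theta^t$ is within $\epsilon$ of the posterior, then $\Pr(\|u^t\|\le M)\ge(1-\epsilon)/2$. We bound this probability.

(i) The path must have length at least $c$, while its expected length is at most $Ct\sigma_n$. Also, each proposal lands in $\{\|u\|\le M\}$ with probability at most $C(\sigma_nv_n)^{-p}$. Hence $\Pr(\|u^t\|\le M)\le Ct\min\{\sigma_n,(\sigma_nv_n)^{-p}\}$.

(ii) Change coordinates so that $\Gamma=I$. Let $\omega_t$ be the angle between $\xi_t$ and $\theta^t-\theta_0$. Whatever $\lambda_t$ is, $\|\theta^{t+1}-\theta_0\|\ge|\sin\omega_t|\,\|\theta^t-\theta_0\|$. The law of $\omega_t$ depends only on $p$, and $\mathbb E(-\log|\sin\omega_t|)<\infty$ for $p\ge2$. Markov's inequality gives $\Pr(\|u^t\|\le M)\le Ct/\log v_n$. ∎

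**Proof of Corollary 1.** By Theorem 3, it suffices to prove the approximation for $\widehat\pi(\cdot|S_n)$. The density of $u$ is proportional to $\mathbb E_\theta e^\ell$, which is at most $C(1+\|u\|)^{-p-1}$ by (10) below.

Pass to a subsequence along which $v_n\{S_n-b(\theta_0)\}\to z$. For fixed $u$, the variables $e^\ell\le C\Lambda^d$ are uniformly integrable. They converge in probability to a constant multiple of
$$\exp\big[-\tfrac12\{\nabla b(\theta_0)u-z\}^\top\Delta_0^{-1}\{\nabla b(\theta_0)u-z\}\big].$$
Dominated convergence gives $L^1$ convergence of the normalized densities, and completing the square identifies the limit. Every subsequence has a further subsequence of this kind, so the result follows. ∎

### A.2 Lemmas

**Lemma 1.** *Under Assumptions 1 and 2, with $s=1+D$,*
$$s\le C\Lambda^2(1+\|u\|),\qquad1+\|u\|\le C\Lambda s,\qquad c\Lambda^{-d}\le e^{\ell+D^2/2}\le C\Lambda^d.$$
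*Moreover $\int e^\ell d\nu\asymp1$, and $\bar\Pi(\mathcal B_M^c)\le C/M$ for $M\ge1$.*

*Proof.* Assumption 1 gives $c\|u\|-M_0\le\|\mu\|\le C\|u\|+M_0$. The eigenvalues of $\Delta$ lie in $[\Lambda^{-2},\Lambda^2]$, and $\|\bar X\|\le\Lambda$. The three inequalities follow. Since $e^{-D^2/2}\le Cs^{-p-1}$,
$$e^\ell\le C\Lambda^{d+p+1}(1+\|u\|)^{-p-1}.\tag{10}$$
As $k\ge d+p+2$, integration gives $\int e^\ell d\nu\le C$ and $\int_{\mathcal B_M^c}e^\ell d\nu\le C/M$. Finally, $\ell$ is bounded on $\mathcal B_{M_1}$ and $\nu(\mathcal B_{M_1})\ge c$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, and consider Algorithm 2, or Algorithm 1 with $\sigma_n=1/v_n$. For each $M\ge M_1$ there is $\eta_M>0$ such that, from any initial law,*
$$\|\mathrm{Law}(x_T)-\bar\Pi\|_{TV}\le\frac2T\sum_{t<T}\Pr(x_t\notin\mathcal B_M)+\frac CM+(1-\eta_M)^{T/2}.$$

*Proof.* On $\mathcal B_M$ the quantities $u$, $s$ and $\ell$ are bounded. So the transition law from any $x\in\mathcal B_M$ dominates $\eta_M\,\nu(\cdot\mid\mathcal B_{M_1})$.

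Apply the small-set coupling (Roberts and Rosenthal, 2004) to the chain and a stationary copy. Whenever both are in $\mathcal B_M$, they merge with probability $\eta_M$. By Markov's inequality and Lemma 1, the first two terms bound the probability of fewer than $T/2$ such occasions. The last term bounds the probability that the first $\lceil T/2\rceil$ attempts all fail. ∎

**Lemma 3.** *Under the conditions of Theorem 1, with $\mathcal N$ and $F$ as in its proof, for every $\eta>0$ inequality (2) holds for all sufficiently small fixed $\delta>0$.*

*Proof.* *Step 1: a smooth reference law.* Let $\tilde P_\theta$ make the $X_i$ independent with density $e^{-U_n(\cdot,\theta)}$, and let $\mathcal X=\{\max_i\|X_i\|^2\le v_n\}$. We have $m/v_n^2\le1/K_n\to0$ and $h\le\delta v_n$.

On $\mathcal X$, the density ratio of $P_\theta$ to $\tilde P_\theta$ is $e^{O(m/v_n^2)}=1+o(1)$. Both laws give $\mathcal X^c$ probability at most $Cme^{-cv_n}$, which is $o(e^{-h})$ for small $\delta$. So, uniformly over $\theta$ and events $B$,
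$$P_\theta(B)+e^{-h}\sim\tilde P_\theta(B\cap\mathcal X)+e^{-h}\sim\tilde P_\theta(B)+e^{-h}.\tag{11}$$

*Step 2: two transformations.* For $\theta\in\mathcal N$ let $A(\theta)=\operatorname{diag}\{\mu_j(\theta)/\mu_j(\theta_*)\}$. This matrix is positive, and $A$, $A^{-1}$ and their derivatives are bounded. Put $Y_i=A(\theta)^{-1}X_i$. By Assumption 3,
$$\ell(\theta,\mathbf X)=\beta(\theta)+\ell(\theta_*,\mathbf Y),\qquad\beta(\theta)=\log\frac{\pi(\theta)}{\pi(\theta_*)|A(\theta)|}.$$
The function $\beta$ is $C$-Lipschitz, and $D$ is the same for $(\theta,\mathbf X)$ and $(\theta_*,\mathbf Y)$.

Next let $\mathcal S_\lambda$ replace each $Y_i$ by $\bar Y+e^\lambda(Y_i-\bar Y)$. This fixes the mean and multiplies $\Delta$ by $e^{2\lambda}$. On $\mathcal X$ we have $\widehat\Sigma_{11}\le2v_n$, and hence $D^2\ge(\mu_1+\bar X^{(1)})^2/\widehat\Sigma_{11}\ge cv_n$, where $\bar X^{(1)}$ is the first coordinate of $\bar X$. So there is $c_1>0$ such that, on $\mathcal X$ and for $0\le\lambda\le1$,
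$$\ell(\theta_*,\mathcal S_\lambda\mathbf Y)-\ell(\theta_*,\mathbf Y)=\tfrac12D^2(1-e^{-2\lambda})-d\lambda\ge c_1v_n\lambda.\tag{12}$$

*Step 3: the scores.* Under $\tilde P_\theta$, the density of $\mathcal S_\lambda\mathbf Y$ is
$$|A|^m\exp\Big\{-(m-1)d\lambda-\sum_iU_n(X_i,\theta)\Big\},$$
where $\mathbf X$ is recovered by inverting the two transformations. Write $U_i=U_n(X_i,\theta)$, and $\nabla U_i$ for its gradient in the first argument. The scores for $\theta_j$ and for $\lambda$ are
$$\sum_i\{\operatorname{tr}(A^{-1}\partial_jA)-\partial_{\theta_j}U_i-\nabla U_i^\top A^{-1}(\partial_jA)X_i\},\qquad \sum_i\nabla U_i^\top(X_i-\bar X)-(m-1)d.$$

Under $\tilde P_\theta$, both $X_i$ and $\nabla U_i$ are uniformly sub-Gaussian. Differentiation under the integral and integration by parts give $\tilde{\mathbb E}\,\partial_{\theta_j}U_i=0$, $\tilde{\mathbb E}\nabla U_i=0$ and $\tilde{\mathbb E}\,\nabla U_iX_i^\top=I$. So the first score is a sum of $m$ independent centred sub-exponential variables.

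With $\bar x=\tilde{\mathbb E}X_i$, the second score equals
$$\sum_i\{\nabla U_i^\top(X_i-\bar x)-d\}-\Big[\Big(m^{-1/2}\sum_i\nabla U_i\Big)^{\!\top}\Big\{m^{-1/2}\sum_i(X_i-\bar x)\Big\}-d\Big].$$
The first part is a sum of the same kind. The bracket is a centred inner product of two sub-Gaussian vectors, and so is uniformly sub-exponential. By the Cauchy–Schwarz inequality, every score $\Psi$ satisfies
$$\log\tilde{\mathbb E}e^{\omega\Psi}\le Cm\omega^2\qquad(|\omega|\le c).$$

Fix a set $B$ of positive Lebesgue measure, and write $P(\theta,\lambda)=\tilde P_\theta(\mathcal S_\lambda\mathbf Y\in B)=e^{-G}$. A partial derivative of $P$ equals $P\,\tilde{\mathbb E}(\Psi\mid\mathcal S_\lambda\mathbf Y\in B)$. By Jensen's inequality, this conditional mean is at most $Cm\omega+G/\omega$ in absolute value, for every $0<\omega\le c$. Optimizing over $\omega$, and using $h\ge1$,
$$\|\nabla\log(P+e^{-h})\|\le C\min(1,e^{h-G})(\sqrt{mG}+G)\le C(\sqrt{mh}+h)\le C\sqrt\delta/\sigma_n.\tag{13}$$
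The last step uses the definition of $K_n$. The final bound is trivial for null sets $B$.

*Step 4: comparison.* Take $B=\{\mathbf y:\ell(\theta_*,\mathbf y)>l-\beta(\theta)\}$ and
$$\lambda=\frac{|l-l'|+|\beta(\theta)-\beta(\theta')|}{c_1v_n}.$$
Suppose $\lambda\le1$. By (12), for simulations at $\theta'$ the event $\{\ell>l'\}\cap\mathcal X$ implies $\mathcal S_\lambda\mathbf Y\in B$. Then (11) and (13) give
$$\frac{F(\theta',l')}{F(\theta,l)}\le\{1+o(1)\}\frac{P(\theta',\lambda)+e^{-h}}{P(\theta,0)+e^{-h}}\le\{1+o(1)\}\exp\{C\sqrt\delta(\|\theta-\theta'\|+\lambda)/\sigma_n\}.$$
Since $\sigma_nv_n\ge1$, this implies (2) for small $\delta$.

If $\lambda>1$, then $|l-l'|\ge c_1v_n/2$. The ratio is always at most $2e^{\delta v_n}$, so (2) again holds for small $\delta$. ∎

**Lemma 4.** *Under Assumption 5, with $L$ and $H$ as in the proof of Theorem 2, the following hold for all large $m$.*

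*(i) $H(\cdot,l)$ is convex and nondecreasing on $[0,\infty)$.*

*(ii) $H(R,l)\le C+\max(l+R^2/2,0)$.*

*(iii) If $R\ge1$ and $g=R-\{2\max(-l,0)\}^{1/2}>0$, then $H(R,l)\ge c\min(gR,mg^2/R^2)-C$.*

*(iv) For each fixed $j>0$ and $m\ge m_j$, we have $\Pr_R(L>y)\le2e^{-jy}$ for all $R$ and $y$.*

*Proof.* We can write
$$L=-\tfrac12\log|S|-\tfrac12D^2,\qquad D^2=(\bar\mu+Z)^\top S^{-1}(\bar\mu+Z),$$
where $\|\bar\mu\|=R$, $Z\sim N(0,I/m)$, and $(m-1)S$ is an independent standard Wishart matrix with $m-1$ degrees of freedom.

We use two standard facts (Muirhead, 1982, Section 3.2). First, $D^2=(m-1)\|\bar\mu+Z\|^2/\chi$, where $\chi\sim\chi^2_{m-d}$ is independent of $Z$. Second, $|S|$ is a product of independent variables $\chi^2_{m-i}/(m-1)$ for $i=1,\dots,d$. Hence $\mathbb E|S|^{-j/2}\to1$, and (iv) follows from Markov's inequality.

(i) The density of $(Z,S)$ is proportional to
$$|S|^{(m-d-2)/2}\exp\{-(m-1)\operatorname{tr}S/2-m\|Z\|^2/2\}.$$
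The function $\log|S|$ is concave, and $D^2$ is jointly convex in $(\bar\mu,Z,S)$. For $m\ge d+3$, this density times $\min(1,e^{L-l})$ is thus a minimum of two log-concave functions, and is itself log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $H$ is convex in $\bar\mu$. It is also rotation invariant, which proves (i).

(ii) With probability at least $1/4-o(1)$ we have $\chi\ge m-1$, $\bar\mu^\top Z\le0$, $\|Z\|\le1$ and $|S|\le2$. On this event $L\ge-R^2/2-1$.

(iii) Suppose $\|Z\|\le g/8$ and $\chi\le(m-1)\{1+g/(4R)\}$. Then $D\ge R-g/4$. Since $l\ge-(R-g)^2/2$, it follows that $D^2/2+l\ge gR/4$. Normal and chi-squared tail bounds give
$$e^{-H(R,l)}\le e^{-gR/4}\,\mathbb E|S|^{-1/2}+Ce^{-cmg^2}+e^{-cmg^2/R^2},$$
which implies (iii) because $R\ge1$. ∎

**Lemma 5.** *(i) Suppose the density and the $k$th moment of $X$ are bounded uniformly in $n$ and $\theta$. Then Assumption 2 holds for the estimates (1) when $m\ge m_0=2d(dk+1)$.*

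*(ii) Let $v_n=\sqrt n$, and let $S_n(z)$ average $n$ independent identically distributed vectors with mean $b(\theta)$ and positive-definite covariance $V(\theta)$. Suppose their cumulant generating function is jointly smooth on a neighbourhood of $\{0\}\times\Theta$. Suppose also that the saddlepoint formula for the density of $S_n(z)$ (Barndorff-Nielsen and Cox, 1979) has relative error $O(1/n)$, uniformly in $\theta$ and within a fixed distance of $b(\theta)$. Then Assumption 4 holds.*

*Proof.* (i) Jensen's inequality bounds the required moments of $\|\bar X\|$ and of $\|\Delta\|\le2m^{-1}\sum_i\|X_i\|^2$. Also $\lambda_{\min}(\Delta)\ge\lambda_{\min}(\widehat\Sigma)$, and $(m-1)\widehat\Sigma\ge\sum_iY_iY_i^\top$ for $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$.

For a unit vector $e$ and $0<t<1$, splitting on whether $\|Y_i\|\le t^{-1/d}$ gives $\Pr(|e^\top Y_i|\le t)\le Ct^{1/d}$. The least singular value of a $d\times d$ matrix is at least $d^{-1/2}$ times the least distance from a column to the span of the others. So a sum of $d$ terms $Y_iY_i^\top$ has least eigenvalue below $t$ with probability at most $Ct^{1/(2d)}$.

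For a total of $dk+1$ independent such sums, the bound becomes $Ct^{k/2+1/(2d)}$. Thus each group of $m_0$ simulations contributes a matrix whose least eigenvalue has a bounded moment of order $-k/2$. The least eigenvalue is superadditive, so averaging over $\lfloor m/m_0\rfloor$ groups and applying Jensen's inequality proves (i).

(ii) Let $\mathcal K^*_\theta$ be the Legendre transform of the cumulant generating function. The saddlepoint formula states that
$$f_n(y|\theta)=(2\pi)^{-d/2}|\nabla^2\mathcal K_\theta^*|^{1/2}e^{-n\mathcal K^*_\theta}\{1+O(1/n)\},$$
with $\mathcal K^*_\theta$ evaluated at $b(\theta)+y/\sqrt n$. By Taylor expansion, for $\|y\|\le2n^{1/4}$ the leading factor is $N\{y;0,V(\theta)\}e^{\rho_n(y,\theta)}$, where
$$|\rho_n|+\|\nabla_\theta\rho_n\|\le C(1+\|y\|^3)/\sqrt n,\qquad\|\nabla_y\rho_n\|\le C(1+\|y\|^2)/\sqrt n.$$

Let $\psi$ be a smooth cutoff, equal to one on the unit ball and zero outside the ball of radius two. Take $e^{-U_n}$ proportional to
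$$N\{y;0,V(\theta)\}\exp\{\psi(n^{-1/4}y)\rho_n(y,\theta)\}.$$
Chernoff's bound gives $P_\theta(\|X\|>n^{1/4})\le Ce^{-c\sqrt n}$, and the displayed function has a tail integral of the same form. Its normalizing constant is therefore $1+O(1/n)$, with a bounded derivative in $\theta$. The inequalities in Assumption 4 now follow from the bounds on $\rho_n$. ∎
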